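\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[scale=0.8]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{Rem}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\newcommand{\wt}{\widetilde}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title[How Many Mutations Must Be Tested?]{How Many Mutations Must Be Tested?\\ Stable Preferences in Symmetric Games with Few Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Evolution of preferences, multi-mutation stability, order of stability, multi-player games, Poisson multinomial distributions}

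\begin{abstract}
Tu and Juang showed that when a single population with observable preferences plays a symmetric $n$-player game, stability against $n+1$ simultaneous mutant types implies stability against any number of them.
We ask how many types are needed when the game has $k$ actions.
For monomorphic incumbents, four types suffice if $k=2$ and eleven suffice if $k=3$, however large $n$ is. Four is best possible for $n\geq 6$.
In contrast, the exact number is $n$ if $4\leq k<n$, and $n+1$ if $k\geq n\geq 3$.
The jump at four actions comes from a multinomial version of Hoeffding's extremal theorem for independent trials, which we prove for two linear constraints and disprove for three.
\end{abstract}
\maketitle


\section{Introduction}

In the \emph{indirect evolutionary approach} of \citet{GY}, individuals act on their subjective preferences, and preferences spread according to the material payoffs that these actions bring.
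Observable preferences let mutants recognize one another and coordinate, as in the secret handshake of \citet{Rob}, so that only efficient outcomes can be stable \citep{DEY}.
Several mutant types entering together can do more than a single type, because they can take different roles in the same match.\footnote{\citet{HK} and \citet{HM} study polymorphic groups of mutants in two-player games.}
\citet{TJ} capture this by the \emph{order} of stability, the number of mutant types that the incumbents must withstand at once.
For a single population playing a symmetric $n$-player game, they prove that stability of order $n+1$ implies stability of every order.

This bound, the best that we know of, grows with the size of a match and does not involve the action set.
Yet common multi-player models, such as threshold public goods, volunteering, and voting, have many players and very few actions.
This leads to our question:
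\emph{If the number of actions is fixed, does the number of mutant types that must be tested still grow with the number of players?}

There is a tempting argument that it does not.
A group maximizes its total payoff in pure strategies, a pure profile in a game with $k$ actions has at most $k$ roles, and $k+1$ types can share $k$ roles evenly.
But the incumbents in a match respond to what the mutants do, and the mutants may need mixed strategies to steer that response.
The real issue is how many \emph{different} mixed strategies they need.

We find that the answer changes between three and four actions.
Let $\rho(n,k)$ be the least order that guarantees stability of all orders for monomorphic incumbents in every symmetric game with $n$ players and $k$ actions.
We prove that, for $n\geq 3$,
\[
\rho(n,2)\leq 4,\qquad \rho(n,3)\leq 11,\qquad
\rho(n,k)=\begin{cases} n & \text{if $4\leq k<n$,}\\ n+1 & \text{if $k\geq n$,}\end{cases}
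\]
and that $\rho(n,2)=4$ for $n\geq 6$.
Thus $\rho(n,k)$ is bounded in $n$ if and only if $k\leq 3$.
We do not determine the best constant for three actions.

The same threshold governs the existence of stable preferences, even when the incumbents may be polymorphic.
A game with at most three actions that has a stable configuration of order eleven also has one that is stable of all orders.
With four actions and any $n\geq 4$, there is a nonempty open set of games in which some incumbents resist every invasion by $n-1$ types, but no incumbents resist every invasion by $n$ types.

The explanation is geometric.
To preserve an incumbent's best replies, the mutants need only preserve $k-1$ linear statistics of the distribution of their action counts.
For two actions, \citet{Hoe} showed that the expectation of a function of the count, given its mean, is extremized by trials whose success probabilities take at most one value other than $0$ and $1$.
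\citet{RS} prove an analogous statement for real-rooted polynomials under arbitrary linear constraints.
These results concern one-dimensional strategies.\footnote{For vector variables, \citet{GRW} bound the number of distinct points in a minimizer of a multisymmetric polynomial in terms of its degree, which here grows with $n$. \citet{DKS} approximate count distributions by ones with few distinct summands, but their bound grows as the error shrinks, and we need to preserve best replies exactly.}
We show that under two constraints, the number of distinct strategies at an extreme point is bounded in terms of the number of actions alone.
Under three constraints there is no such bound: the mutants can be forced to place their mixed strategies at the vertices of a regular polygon.

Section~\ref{sec:basic} recalls the model and reduces stability to a condition on single matches.
Section~\ref{sec:few} treats games with two or three actions, and Section~\ref{sec:many} treats games with four or more.
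Section~\ref{sec:conclusion} discusses what remains open.
Two examples showing that bounds are attained are given in Appendix~\ref{sec:examples}, and the proofs are in Appendix~\ref{sec:proofs}.


\section{Essential Notions and Notation}\label{sec:basic}

\subsection*{The Underlying Game and Configurations}

We use the single-population model of \citet[Section~3]{TJ}.
The underlying game is symmetric, with player set $N=\{1,\dots,n\}$, $n\geq 2$, and a common set $A$ of $k$ actions.
The material payoff functions $\pi_i$ are extended to $(\Delta A)^n$ by taking expectations.
A \emph{type} is a von Neumann--Morgenstern utility function $\theta(a\mid a_1,\dots,a_{n-1})$ that is symmetric in the opponents' actions.
Constant functions are \emph{indifferent} types, and different constants count as different types.

A \emph{configuration} $(\mu,b)$ consists of a finitely supported distribution $\mu$ of \emph{incumbent} types and a rule $b$.
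To each match, that is, each $n$-tuple of these types, $b$ assigns a Nash equilibrium of the game defined by their utilities.
Permuting the types in a match permutes their strategies accordingly.
In particular, \emph{players of the same type in a match use the same mixed strategy}.
The configuration is \emph{monomorphic} if there is only one incumbent type.
The \emph{average fitness} $\varPi_\theta$ of a type is its expected material payoff against $n-1$ opponents drawn independently from the population.

\subsection*{Multi-mutation Stability}

An \emph{invasion of order $r$} is a pair $(\upsilon,\wt b)$.
Here $\upsilon$ is a distribution whose support consists of $r$ non-incumbent types, the \emph{mutants}, and $\wt b$ is a rule as above, for incumbents and mutants together, that agrees with $b$ on matches among incumbents.
Average fitnesses are then computed in the population $\wt\mu=(1-\varepsilon)\mu+\varepsilon\upsilon$, so they are polynomials in $\varepsilon$.

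\begin{Def}
A configuration \emph{resists} an invasion if one of the following conditions holds for all sufficiently small $\varepsilon>0$.
\begin{enumerate}[label=(\roman*)]
\item Some mutant type has a strictly lower average fitness than every incumbent type.
\item All types have the same average fitness.
\end{enumerate}
It is \emph{stable of order $r$} if it resists every invasion of order $r$, and \emph{infinite-order stable} if it is stable of every order.
\end{Def}

Call a configuration \emph{uniform with value $v$} if every player earns $v$ in every match among incumbents.
A monomorphic configuration is always uniform.
The value is always the payoff of a symmetric strategy profile, since a type can be matched with copies of itself.
We use three results of \citet[Section~3]{TJ}.
\begin{enumerate}[label=(F\arabic*)]
\item Stability of order $r$ implies stability of every lower order.\label{F1}
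\item A configuration that is stable of order $1$ is uniform.\label{F2}
\item Stability of order $n+1$ implies infinite-order stability.\label{F3}
\end{enumerate}

\begin{Def}
The number $\rho(n,k)$ is the least $r$ such that, in every symmetric $n$-player game with $k$ actions, every monomorphic configuration that is stable of order $r$ is infinite-order stable.
\end{Def}

\subsection*{Harmful Deviations}

Fix a uniform configuration with value $v$.
Given an invasion and positive weights $\lambda(\wt\theta)$ on its mutant types, the \emph{weighted surplus} of a match $(\theta_1,\dots,\theta_n)$ is the sum of $\lambda(\theta_i)(\pi_i-v)$ over the players $i$ who are mutants.
All our proofs of stability use the following test.

\begin{lem}\label{lem:weights}
A uniform configuration resists an invasion if, for some positive weights, every match either has negative weighted surplus, or has zero weighted surplus and gives $v$ to each incumbent in it.
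\end{lem}

The next definition describes what can happen in a match that contains mutants.

\begin{Def}
A \emph{deviation} consists of a nonempty set $J\subseteq N$ of \emph{deviators}, an incumbent type for each player outside $J$, and a profile $\sigma\in(\Delta A)^n$.
Each player outside $J$ must play a best reply for his type, and those of the same type must use the same strategy.
The \emph{surplus} is $S=\sum_{i\in J}(\pi_i(\sigma)-v)$.
The deviation is \emph{harmful} if $S>0$, or if $S=0$ and $\pi_i(\sigma)<v$ for some $i\notin J$.
\end{Def}

\begin{lem}\label{lem:harm}
Let $(\mu,b)$ be uniform.
\begin{enumerate}[label=\upshape(\roman*)]
\item If no deviation is harmful, then $(\mu,b)$ is infinite-order stable.
\item If some harmful deviation has its deviators using $d$ distinct strategies, then $(\mu,b)$ is not stable of order $d+1$.
\end{enumerate}
\end{lem}

This lemma isolates the mechanism in Tu and Juang's proof of~\ref{F3}.
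They rotate $|J|+1$ types through the positions in $J$, and we apply their rotation to the distinct strategies instead.
It remains to find out how many distinct strategies a harmful deviation can require.


\section{The Case of Two or Three Actions}\label{sec:few}

\subsection*{Action Counts as Polynomials}

To $\sigma\in\Delta A$ associate the linear form $\ell_\sigma=\sum_{a\in A}\sigma(a)X_a$, and let
\[
\PP_m=\{\,\ell_{\sigma_1}\cdots\ell_{\sigma_m}\mid \sigma_1,\dots,\sigma_m\in\Delta A\,\}.
\]
This is a compact set of forms of degree $m$.
By unique factorization, $P\in\PP_m$ determines $\sigma_1,\dots,\sigma_m$ up to order, and we call them the \emph{strategies of $P$}.
The coefficients of $P$ are the probabilities of the possible action counts when these strategies are played independently.
Hence any function of $(\sigma_1,\dots,\sigma_m)$ that is symmetric and \emph{multi-affine}, meaning affine in each argument, is a linear function of $P$.

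\begin{thm}\label{thm:extreme}
Let $W$ be an affine subspace of codimension at most $c$ in the space of forms of degree $m$, and let $P$ be an extreme point of $\conv(\PP_m\cap W)$.
\begin{enumerate}[label=\upshape(\roman*)]
\item The relative interior of each edge of $\Delta A$ contains at most $c$ distinct strategies of $P$.
\item If $c\leq 2$, the relative interior of each face of $\Delta A$ of dimension at least two contains at most one distinct strategy of $P$.
\end{enumerate}
\end{thm}

Part~(i) is proved by the argument of \citet[Theorem~2.8]{RS}, which finds a line segment through $P$ inside $\PP_m\cap W$.
In part~(ii) such a segment need not be available, because a perturbed product of linear forms in three variables usually does not factor.
We show that when two interior strategies give no segment, they give a saddle surface through $P$, and a saddle point cannot be extreme.

\subsection*{Stability Results}

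Fix the strategies of the incumbents in a deviation.
Each incumbent type has $k-1$ utility differences, and holding them constant preserves its best replies.
Subject to these constraints, a harmful deviation can be moved to an extreme point.
With two actions and $s$ incumbent types, this leaves two pure strategies and at most $s$ others.
With three actions and one incumbent type, it leaves three vertices, at most two points on each edge, and at most one interior point.

\begin{thm}\label{thm:few}
The following statements hold for any number of players.
\begin{enumerate}[label=\upshape(\roman*)]
\item With two actions, a configuration with $s$ incumbent types that is stable of order $s+3$ is infinite-order stable.
\item With three actions, a monomorphic configuration that is stable of order $11$ is infinite-order stable.
\end{enumerate}
In particular, $\rho(n,2)\leq 4$ and $\rho(n,3)\leq 11$.
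\end{thm}

Example~\ref{ex:two} shows that $\rho(n,2)=4$ for $n\geq 6$.
So even with two actions, $k+1$ types are not enough.
If we ask only whether a game admits infinite-order stable preferences, the number of incumbent types drops out.

\begin{cor}\label{cor:exist}
Suppose that a possibly polymorphic configuration is stable of order $4$ in a two-action game, or of order $11$ in a three-action game.
Then each of its incumbent types, playing against itself as before, forms an infinite-order stable monomorphic configuration.
\end{cor}


\section{The Case of Four or More Actions}\label{sec:many}

\subsection*{The Regular Polygon}

Let $n\geq 4$ and $m=n-1$.
We use one \emph{passive} action $a_0$ and three \emph{active} actions, which we identify with the complex roots of $\zeta^3=64$.
Their convex hull $T$ is a triangle that contains the disc $|z|\leq 2$ and lies in the disc $|z|\leq 4$.
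We identify a mixture of active actions with its mean in $T$.

For $z=(z_1,\dots,z_m)\in T^m$, let $P_z\in\PP_m$ be the corresponding form, and let $e_j(z)$ be the $j$th elementary symmetric polynomial.
Put
\[
u(z)=-\frac1m\sum_{i\neq j}z_i\bar z_j=\frac1m\Bigl(\sum_i|z_i|^2-|e_1(z)|^2\Bigr),
\qquad f(z)=\re e_m(z).
\]
All these functions are symmetric and multi-affine over the reals.
By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
e_1(z)=0\quad\Longrightarrow\quad 0\leq u(z)\leq 16\ \text{ and }\ f(z)\leq u(z)^{m/2}.
\end{equation}
Let $z^*$ list the roots of $X^m+(-1)^m$, which are the vertices of a regular $m$-gon.
Then $e_j(z^*)=0$ for $1\leq j<m$, and $u(z^*)=f(z^*)=1$.
Define
\[
C=\{\,z\in T^m\mid e_1(z)=0,\ u(z)\geq 1\,\}.
\]

\begin{lem}\label{lem:polygon}
If $P_{z^*}$ is a convex combination, with positive coefficients, of forms $P_z$ with $z\in C$, then each of these $z$ is a permutation of $z^*$.
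\end{lem}

\begin{Rem}
The equations $e_1=0$ and $u=1$ are three real linear constraints.
By the lemma, the corresponding convex hull has an extreme point with $m$ distinct strategies inside a triangle.
Thus for $c=3$ there is no bound independent of $m$ in Theorem~\ref{thm:extreme}(ii).
\end{Rem}

\subsection*{A Four-action Game}

We now build a game in which $m$ mutants gain in total by playing a regular polygon, whatever the remaining player does, but divide the gain very unevenly.
The division is described by
\[
h_i(z)=\re\bigl(z_i-e_1(z)/m\bigr),\qquad i=1,\dots,m.
\]
These functions sum to zero, and $\min_i h_i(z^*)<0$.
Choose a symmetric continuous $\chi\colon T^m\to[0,1]$ that equals $1$ at $z^*$ and vanishes whenever two coordinates coincide.
Set
\[
\psi=-\chi\min_i h_i-(1-\chi)\sum_i|h_i|.
\]
Then $\psi(z^*)>0$. Moreover,
\begin{equation}\label{eq:psi}
\sum_{i\in I}h_i(z)\leq-\psi(z)
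\end{equation}
holds for every $I\subseteq\{1,\dots,m\}$ if two coordinates of $z$ coincide, and it holds for every $z$ if $I$ consists of one index minimizing $\re z_i$.

\begin{lem}\label{lem:phi}
There is a symmetric multi-affine $\Phi\colon T^m\to\mathbb{R}$ with $\Phi(z^*)>0$ and $\Phi<\psi$ on $C$.
\end{lem}

Fix $\kappa\in(0,1)$ so small that $z^\circ=(1+\kappa)z^*$ satisfies $\Phi(z^\circ)>0$, and put
\[
\eta=\frac{f(z^\circ)-u(z^\circ)}{n}=\frac{(1+\kappa)^m-(1+\kappa)^2}{n}>0.
\]
Fix $K>0$ with $t^{m/2}-t\leq K(t-1)$ for $1\leq t\leq 16$.
For a parameter $M>0$, define
\[
V(z)=\Bigl(\frac{m-1}{m}+M\sqrt{-1}\Bigr)e_1(z)+\frac1m\,\overline{e_{m-1}(z)},
\qquad
Z(\zeta\mid z)=u(z)-f(z)+\re\bigl(\bar\zeta\,V(z)\bigr).
\]
Note that $V(z^\circ)=0$.
The term containing $M$ is a rock--paper--scissors game, which lets a player exploit opponents whose strategies do not average to the center of $T$.

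The incumbent type $\theta$ is defined against active opponents $z$ by
\[
\theta(\zeta\mid z)=\re\bigl(\bar\zeta\,V(z)\bigr)\quad\text{for active $\zeta$},
\qquad
\theta(a_0\mid z)=K\bigl(u(z)-1\bigr).
\]
By multi-affinity, these formulas also give expected utilities for all $\zeta\in T$ and $z\in T^m$.
If some opponent plays $a_0$, then $\theta$ assigns utility $1$ to $a_0$ and $0$ to the active actions.

\begin{lem}\label{lem:Z}
For all $w\in T^n$, we have $\sum_{i\in N}Z(w_i\mid w_{-i})=0$.
If $M$ is large enough, the following also hold for all $z\in T^m$.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $\zeta\in T$ is a best reply of $\theta$ to $z$, then $Z(\zeta\mid z)>-\eta/n$.
\item If $a_0$ is a best reply of $\theta$ to $z$, then $\Phi(z)<\psi(z)$.
\end{enumerate}
\end{lem}

Fix such an $M$.
For $\Lambda,L\geq 1$, let $G(\Lambda,L)$ be the symmetric game with the following material payoffs at pure profiles.
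\begin{itemize}
\item If all players are active, with actions $w$, then player $i$ gets $Z(w_i\mid w_{-i})-\eta$.
\item If exactly one player is passive, he gets $-L$. If the others play $z$, the $i$th of them gets $\Phi(z)/m+\Lambda h_i(z)$.
\item If at least two players but not all are passive, everyone gets $-L$.
\item If all players are passive, everyone gets $0$.
\end{itemize}

\subsection*{Stability Results}

To play the polygon, $n-1$ mutants in a match must all have different types.
If only $n-1$ types enter, there is just one such match up to order, and some type loses too much in it to be compensated elsewhere.
One more type allows the roles to rotate.

\begin{thm}\label{thm:four}
Let $n\geq 4$.
For suitable $\Lambda$ and $L$, every symmetric game with payoffs sufficiently close to those of $G(\Lambda,L)$ has the following properties.
\begin{enumerate}[label=\upshape(\roman*)]
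\item The monomorphic configuration in which $\theta$ plays $a_0$ against itself is stable of order $n-1$.
\item No configuration, monomorphic or polymorphic, is stable of order $n$.
\end{enumerate}
\end{thm}

Further actions do not raise the required order until there is one action for each player.

\begin{thm}\label{thm:rho}
If $4\leq k<n$, then $\rho(n,k)=n$. If $k\geq n\geq 3$, then $\rho(n,k)=n+1$.
\end{thm}


\section{Conclusion}\label{sec:conclusion}

For monomorphic incumbents in a single population, the number of mutant types that must be tested is bounded independently of the number of players exactly when the game has at most three actions.
What matters is the number of comparisons that determine an incumbent's best reply.
Mutants can control two such comparisons with a bounded number of mixed strategies, whereas three comparisons can require a different strategy from every mutant in the match.

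Some constants remain undetermined.
Since $\rho(n,k)$ is nondecreasing in $k$ (see the proof of Theorem~\ref{thm:rho}), our results give $4\leq\rho(n,3)\leq 11$ for $n\geq 6$, and we do not know the exact value.
We also do not know whether the bound $s+3$ in Theorem~\ref{thm:few} is attained for $s\geq 2$.


\appendix
\section{Two Examples Attaining the Bounds}\label{sec:examples}

\begin{example}\label{ex:two}
For $n\geq 6$, we give a two-action game with a monomorphic configuration that is stable of order $3$ but not of order $4$.

Let $A=\{0,1\}$ and $L\geq 2$.
Write $x$ for the number of players choosing $1$, and $y$ for the number of opponents of a given incumbent choosing $1$.
Action $0$ gives the incumbent utility $0$.
Action $1$ gives him utility $1$ if $y=1$, utility $-1$ if $y=n-2$, utility $L$ if $y=n-1$, and utility $0$ otherwise.
Incumbents play $1$ among themselves.

First consider an auxiliary game.
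If $x=0$, everyone gets $-L$.
If $x=1$, the player choosing $1$ gets $3$ and the others get $-1$.
If $x=n-1$, everyone gets $-1$.
All other payoffs are $0$.
Let $S_0$ denote the surplus in this game, and let $\tau$ be the probability with which the incumbents in a deviation choose $1$.

Suppose that three deviators choose $1$ with probabilities $0$, $1$, and $q$, where $q/(1-q)=4^{n-4}$, and let $\tau=1/5$.
Then $\Pr(y=1)=\Pr(y=n-2)$ and $\Pr(y=n-1)=0$, so the incumbents are indifferent and this is a deviation.
Its surplus is
\[
\delta=\Pr(x=1)-3\Pr(x=n-1)=\tfrac14\Pr(x=1)>0,
\]
which does not depend on $L$.

When $x=1$, the deviators get at most $4-|J|$ in total.
So any deviation with $S_0>0$ has $|J|\leq 3$ and $\Pr(x=1)>0$.
It therefore has at least three incumbents, and $\tau<1$.
Since action $0$ is then a best reply,
\begin{equation}\label{eq:br}
\Pr(y=1)+L\Pr(y=n-1)\leq\Pr(y=n-2).
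\end{equation}
In particular, $\Pr(x=n)\leq 1/2$.
Let $\gamma\geq\delta/3$ be the maximum of $S_0/\bigl(|J|\Pr(x<n)\bigr)$ over the compact set of deviations with $\Pr(x=n)\leq 1/2$.
Every maximizer has $S_0\geq\delta/6$.

The underlying game is obtained by subtracting $\gamma$ from all payoffs at profiles with $x<n$.
In it, every deviation has negative surplus, except that the surplus is zero at the maximizers and when everyone surely plays $1$.

We claim that for large $L$, every maximizer has three deviators with distinct strategies, and gives negative payoffs to the incumbents and to at least one deviator.
It suffices to verify this along any convergent sequence of maximizers with $L\to\infty$ and $J$ fixed.
Since $\delta/6\leq S_0\leq 3\Pr(x=1)-L\Pr(x=0)$, the limit has $\Pr(x=0)=0$ and $\Pr(x=1)>0$.
So exactly one player surely plays $1$ in the limit, and he is a deviator, because the incumbents share a strategy.
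Hence $\Pr(y=1)>0$, and \eqref{eq:br} gives $\Pr(y=n-2)>0$ and $\Pr(y=n-1)=0$.
As $n-2>3$, it follows that $\tau>0$ and that exactly one deviator surely plays $0$.

If $|J|=2$, then \eqref{eq:br} gives $\tau\geq 1/2$ in the limit, and so
\[
\limsup S_0\leq 2(1-\tau)^{n-2}-2\tau^{n-2}\leq 0,
\]
a contradiction.
Thus there is a third deviator, whose limiting strategy is not pure.
In the limit, neither an incumbent nor the deviator playing $0$ is ever the only player choosing $1$.
Their payoffs therefore have upper limit at most $-\Pr(x=1)<0$, which proves the claim.

Fix such an $L$.
A maximizer is harmful, so the configuration is not stable of order $4$ by Lemma~\ref{lem:harm}.
In an invasion of order $3$, a maximizer can be played only in the match that contains each mutant type exactly once.
Give all types weight $1$.
If a maximizer is played in that match, slightly raise the weight of a type with a negative payoff there.
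As there are finitely many matches, every match now has negative weighted surplus unless everyone surely plays $1$.
By Lemma~\ref{lem:weights}, the configuration is stable of order $3$.
\end{example}

\begin{example}\label{ex:n}
For $n\geq 3$, we give an $n$-action game with a monomorphic configuration that is stable of order $n$ but not of order $n+1$.\footnote{\citet{TJ} give a three-action example showing that order $n+1$ can be needed when $n=2$.}

Let $A=\{1,\dots,n\}$, and let action $1$ be strictly dominant for the incumbents.
If all players choose $1$, everyone gets $0$.
At a \emph{diverse} profile, where all actions differ, the player choosing $1$ gets $n$ and the others get $-1$.
The remaining profiles are \emph{bad} and give everyone $-6n$.
A diverse profile with $J=N$ has surplus $1$, so the configuration is not stable of order $n+1$.

For a mixed profile, let $R$ and $\beta$ be the probabilities of a diverse and a bad outcome.
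Let $a^*$ be a most likely diverse outcome, with probability $p^*$.
Draw two outcomes independently.
If both are diverse and they differ in coordinate $i$, then exchanging their $i$th coordinates makes both bad.
The exchange preserves the joint distribution, so this event has probability at most $\beta^2$.
The probability of drawing two different diverse outcomes is at least $R(R-p^*)$.
Hence $R(R-p^*)\leq n\beta^2$, and so $R-p^*\leq\sqrt n\,\beta$.
If two players use the same strategy, swapping their actions in $a^*$ gives another diverse outcome of probability $p^*$.
In that case $R\leq 2(R-p^*)\leq 2\sqrt n\,\beta$.

Consider an invasion of order $n$.
In the match of all $n$ mutant types, choose a type that does not play $1$ in $a^*$.
Give it weight $3$, and give the other types weight $1$.
The weighted surplus of that match is at most $-p^*+3n\sqrt n\,\beta-6n^2\beta$.
Any other match among mutants has a repeated type, so its weighted surplus is at most $6n\sqrt n\,\beta-6n^2\beta$.
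In a match with an incumbent, each mutant gets a negative payoff at every possible outcome other than $(1,\dots,1)$.
Thus every match has negative weighted surplus unless everyone surely plays $1$, and Lemma~\ref{lem:weights} gives stability of order $n$.
\end{example}


\section{Proofs of Theorems}\label{sec:proofs}

Let $(\theta_1,\dots,\theta_n)$ be a random match drawn from $\wt\mu$.
By symmetry, every type $\theta$ satisfies
\begin{equation}\label{eq:account}
n\,\wt\mu(\theta)\,(\varPi_\theta-v)=\mathbb{E}\sum_{i:\,\theta_i=\theta}(\pi_i-v).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
By \eqref{eq:account}, the expected weighted surplus of a random match is
\begin{equation}\label{eq:mean}
n\varepsilon\sum_{\wt\theta}\upsilon(\wt\theta)\lambda(\wt\theta)(\varPi_{\wt\theta}-v).
\end{equation}
Suppose that no match has negative weighted surplus.
Then every incumbent type has fitness $v$, and \eqref{eq:mean} vanishes identically.
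So either all the polynomials $\varPi_{\wt\theta}-v$ vanish, or one of them is negative for all small $\varepsilon$.
In both cases the invasion is resisted.

Otherwise, let $m\geq 1$ be the least number of mutants in a match with negative weighted surplus.
Then \eqref{eq:mean} is at most $-c\varepsilon^m$ for some $c>0$ and all small $\varepsilon$.
The mutant type whose fitness is lowest for all small $\varepsilon$ therefore has fitness at most $v-c'\varepsilon^{m-1}$, with $c'>0$.
Incumbents earn $v$ in all matches with fewer than $m$ mutants, so their fitnesses are $v+O(\varepsilon^m)$.
Hence that mutant type does worse than every incumbent type.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:harm}]
For~(i), every deviation has $S\leq 0$.
If $S=0$, each player outside $J$ earns at least $v$.
None earns more, since the same profile with $J=N$ would then have positive surplus.
Lemma~\ref{lem:weights}, with all weights equal to $1$, now applies to every invasion.

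For~(ii), number the deviators' distinct strategies $1,\dots,d$, and let $m_l$ deviators use strategy $l$.
Introduce $d+1$ new indifferent types in equal shares, indexed by the integers modulo $d+1$.
For each residue $j$, form a special match consisting of $m_l$ copies of type $j+l$ for $l=1,\dots,d$, together with the incumbents of the deviation.
These matches are distinct up to order, because $j$ is the only mutant type absent from the $j$th one.
In the $j$th special match, let type $j+l$ use strategy $l$, and let the incumbents play as in the deviation.
In any other match, play as $b$ prescribes when each mutant is replaced by one fixed incumbent type, so that everyone earns $v$.
This defines an invasion.

The special matches all have the same probability $q=q(\varepsilon)>0$, and each mutant type takes each of the $d$ roles in exactly one of them.
By \eqref{eq:account}, every mutant type has fitness $v+(d+1)qS/(n\varepsilon)$, and every incumbent type has fitness $v+O(q)$.
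If $S>0$, all mutants do strictly better than all incumbents for small $\varepsilon$.
If $S=0$, all mutants have fitness $v$, whereas the type of an incumbent who earns less than $v$ in the deviation has fitness below $v$.
In neither case is the invasion resisted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extreme}]
As an extreme point of the convex hull, $P$ belongs to $\PP_m\cap W$.

For~(i), suppose that $d>c$ distinct strategies of $P$ lie in the relative interior of one edge.
Write $P=Q_0R$, where $Q_0$ is the product of their $d$ linear forms.
Then $Q_0$ is a form in two variables, and $Q_0(t,1)$ has $d$ distinct negative roots.
The forms of degree $d$ in these variables with coefficient sum $1$ make up an affine space of dimension $d$.
Those near $Q_0$ still have $d$ negative roots, and so belong to $\PP_d$.
The condition $QR\in W$ imposes at most $c$ affine equations on $Q$, so it holds on a line through $Q_0$.
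Thus $P$ is the midpoint of a segment in $\PP_m\cap W$, a contradiction.

\smallskip

For~(ii), suppose that two distinct strategies of $P$ lie in the relative interior of a face $F$ of dimension at least two.
Let $x$ and $y$ be their linear forms, and write $P=xyR$.
Choose a linear form $w$ in the variables of $F$, with coefficient sum $0$, such that $x,y,w$ are linearly independent.
Consider the quadratic forms
\[
Q=(x,y)\,B\,(x,y)^{\mathsf T}+2w(\beta_1x+\beta_2y)+\gamma w^2,
\]
where $B$ is a symmetric $2\times2$ matrix with entries summing to $1$, $\beta\in\mathbb{R}^2$, and $\gamma\in\mathbb{R}$.
They make up an affine space of dimension five, and each has coefficient sum $1$.
The form $xy$ corresponds to $B_0=\frac12\bigl(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr)$, $\beta=0$, and $\gamma=0$.

Suppose that $Q$ is close to $xy$ and satisfies
\begin{equation}\label{eq:rank}
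\gamma=\beta^{\mathsf T}B^{-1}\beta.
\end{equation}
Then $Q=\xi^{\mathsf T}B\xi$ with $\xi=(x,y)^{\mathsf T}+wB^{-1}\beta$.
Since $B$ is close to the indefinite matrix $B_0$, the form $Q$ is a product of two real linear forms in the variables of $F$, close to $x$ and $y$.
Their coefficients are positive, and we may normalize both coefficient sums to $1$.
Hence $QR\in\PP_m$.

The forms $Q$ with $QR\in W$ make up an affine subspace $U$ through $xy$, of dimension at least three.
If $U$ contains a line through $xy$ on which $\beta=0$ and $\gamma=0$, then \eqref{eq:rank} holds on it near $xy$, and $P$ is again the midpoint of a segment in $\PP_m\cap W$.
Otherwise, $U$ has dimension three and $(\beta,\gamma)$ are affine coordinates on it.
By the implicit function theorem, the solutions of \eqref{eq:rank} in $U$ near $xy$ form a graph
\[
\gamma=\beta^{\mathsf T}B_0^{-1}\beta+o(|\beta|^2)=4\beta_1\beta_2+o(|\beta|^2).
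\]
For small $t>0$, the midpoint of the two points over $\pm(t,t)$ has $\beta=0$ and $\gamma>0$.
The midpoint of the two points over $\pm(t,-t)$ has $\beta=0$ and $\gamma<0$.
So $xy$ is a convex combination of these four points.
Multiplying by $R$ expresses $P$ as a convex combination of four other points of $\PP_m\cap W$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few} and Corollary~\ref{cor:exist}]
By \ref{F1} and \ref{F2}, the configurations in question are uniform.
Consider a harmful deviation involving at most $s$ incumbent types.
We claim that there is a harmful deviation whose deviators use at most $s+2$ distinct strategies if $k=2$, and at most $10$ if $k=3$ and $s=1$.

If $J=N$, then $S>0$, so some pure profile has positive surplus. That profile uses at most $k$ strategies.

Let $J\neq N$ and $m=|J|$.
Hold the types and strategies outside $J$ fixed, and let $P\in\PP_m$ be the form of the deviators' strategies.
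The surplus, the incumbents' material payoffs, and their utility differences between actions are all symmetric multi-affine functions of the deviators' strategies.
They are therefore linear in $P$.
Incumbents of the same type face the same multiset of opposing strategies.
So fixing all utility differences at their present values defines an affine subspace $W\ni P$ of codimension at most $s(k-1)$, and every point of $\PP_m\cap W$ defines a deviation.

Write $P$ as a convex combination, with positive coefficients, of extreme points of the compact convex set $\conv(\PP_m\cap W)$.
If one of them has positive surplus, it is harmful.
Otherwise $P$ and all of them have zero surplus.
Then some incumbent earns less than $v$ at $P$, hence also at one of these extreme points, which is again harmful.
By Theorem~\ref{thm:extreme}, the harmful extreme point has at most $2+s$ distinct strategies if $k=2$, and at most $3+3\cdot2+1=10$ if $k=3$ and $s=1$.
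This proves the claim.

Under the hypotheses of the theorem, the claim, Lemma~\ref{lem:harm}(ii), and \ref{F1} exclude every harmful deviation.
Lemma~\ref{lem:harm}(i) then gives infinite-order stability.
Under the hypotheses of the corollary, they exclude every harmful deviation involving at most one incumbent type.
Each monomorphic restriction of the configuration has the same value $v$, so it has no harmful deviation and is infinite-order stable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:polygon}]
The average of any symmetric multi-affine function over the given points $z$ equals its value at $z^*$.
Since $u\geq 1$ on $C$ and $u(z^*)=1$, each of these points has $u(z)=1$.
By \eqref{eq:amgm}, each has $f(z)\leq 1=f(z^*)$, and hence $f(z)=1$.
Equality in the inequality of means now gives $|z_i|=1$ for all $i$, and $e_m(z)=1$.

For $1\leq j<m$, define
\[
E_j(z)=\sum_{|I|=|I'|=j}\ \prod_{i\in I\setminus I'}z_i\prod_{i\in I'\setminus I}\bar z_i,
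\]
where $I$ and $I'$ range over subsets of $\{1,\dots,m\}$.
This function is real, symmetric, and multi-affine, and it equals $|e_j(z)|^2$ when all $|z_i|=1$.
As $E_j(z^*)=0$, each of the given points has $e_j(z)=0$.
Therefore $\prod_i(X-z_i)=X^m+(-1)^m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
We use the separation argument behind Herv\'e's characterization of extreme points \citep[see][]{Alf}.
The set
\[
\mathcal K=\conv\{\,(P_z,\psi(z))\mid z\in C\,\}+\bigl(\{0\}\times[0,\infty)\bigr)
\]
is closed and convex.
By Lemma~\ref{lem:polygon} and the symmetry of $\psi$, if $(P_{z^*},t)\in\mathcal K$, then $t\geq\psi(z^*)>0$.
So $(P_{z^*},0)$ can be strictly separated from $\mathcal K$.
That is, there are an affine function $\alpha$ and a number $\gamma$ such that $\alpha(P_{z^*})<0$ and $\alpha(P)+\gamma t>0$ for all $(P,t)\in\mathcal K$.
Evaluating at $(P_{z^*},\psi(z^*))$ shows that $\gamma>0$.
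The function $\Phi(z)=-\alpha(P_z)/\gamma$ has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Z}]
For $w\in T^n$, the number $D=\sum_{i\neq j}w_i\bar w_j$ is real.
Write $e_m(w)$ for the $m$th elementary symmetric polynomial in all $n=m+1$ variables.
Counting terms gives
\begin{align*}
\sum_i u(w_{-i})&=-\frac{m-1}{m}D, &\sum_i\bar w_i\,e_1(w_{-i})&=D,\\
\sum_i f(w_{-i})&=\re e_m(w), &\sum_i w_i\,e_{m-1}(w_{-i})&=m\,e_m(w).
\end{align*}
Substituting these in the definition of $Z$ yields $\sum_iZ(w_i\mid w_{-i})=0$.

Put $H(z)=\max_{\zeta\in T}\re(\bar\zeta\,V(z))$, so that $H(z)\geq 2|V(z)|$.
Along any sequence of points with $M\to\infty$ and $H$ bounded, $V$ is bounded, and hence $e_1\to 0$.

In the situation of~(i), we have $Z(\zeta\mid z)=u-f+H$ and $H\geq\max\{0,K(u-1)\}$.
If (i) failed along a sequence $M\to\infty$, then $H\leq f-u$ would be bounded along it.
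A limit point would thus satisfy $e_1=0$ and
\[
u-f+\max\{0,K(u-1)\}\leq-\eta/n.
\]
But \eqref{eq:amgm} and the choice of $K$ give $f-u\leq u^{m/2}-u\leq\max\{0,K(u-1)\}$, a contradiction.

In the situation of~(ii), we have $0\leq H\leq K(u-1)$, so $u\geq 1$ and $H$ is bounded independently of $M$.
If (ii) failed along a sequence $M\to\infty$, a limit point would lie in $C$ and satisfy $\Phi\geq\psi$, contrary to Lemma~\ref{lem:phi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Consider the configuration in~(i), which has value $0$ in $G(\Lambda,L)$.
Its set of deviations depends only on $\theta$, and so not on $\Lambda$ or $L$.
For any mixed strategy $\sigma_i$, let $z_i=\sum_{\zeta}\sigma_i(\zeta)\zeta$, the sum being over active actions.
Call a triple $(J,\sigma,I)$, consisting of a deviation and a subset $I\subseteq J$, \emph{admissible} if at least one of the following holds:
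\begin{itemize}
\item $|J|\neq m$;
\item two deviators use the same strategy;
\item $I$ consists of one deviator who minimizes $\re z_i$ over $J$.
\end{itemize}
The admissible triples form a compact set.
Let $p(\sigma)$ be the probability that some player is active.
The first two steps show that, for suitable $\Lambda$ and $L$, every admissible triple satisfies
\begin{equation}\label{eq:key}
\Omega:=\sum_{i\in J}\pi_i(\sigma)+\frac1\Lambda\sum_{i\in I}\pi_i(\sigma)\leq-\frac{p(\sigma)}{L}.
\end{equation}

\smallskip\noindent
\textbf{Step 1}: the choice of $\Lambda$.
Call a triple \emph{simple} if the deviators are surely active, and either there is exactly one incumbent or all players are surely active.
On simple triples $\Omega$ does not depend on $L$.
We show that for large $\Lambda$, it is negative on all simple admissible triples.

Suppose that all players are surely active.
If $J=N$, the deviators get $-n\eta$ in total, because $Z$ is zero-sum.
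If $J\neq N$, then by Lemma~\ref{lem:Z} they get less than
\[
(n-|J|)\frac{\eta}{n}-|J|\eta\leq-\frac{\eta}{n}.
\]
The payoffs here are bounded independently of $\Lambda$, so $\Omega\leq-\eta/n+O(1/\Lambda)$ uniformly.

Suppose next that there is one incumbent, who plays $a_0$ against $z\in T^m$.
By admissibility and \eqref{eq:psi},
\[
\Omega=\Phi(z)+\sum_{i\in I}h_i(z)+\frac{|I|\,\Phi(z)}{m\Lambda}
\leq\Phi(z)-\psi(z)+\frac{\max|\Phi|}{\Lambda}.
\]
By Lemma~\ref{lem:Z}(ii), $\Phi-\psi$ is bounded above by a negative constant on the compact set where $a_0$ is a best reply.
So for large $\Lambda$, we have $\Omega<0$ in both situations.
Finally, if a single incumbent mixes, then each action in his support is a best reply, and $\Omega$ is an average of values already shown to be negative.
Fix such a $\Lambda$.

\smallskip\noindent
\textbf{Step 2}: the choice of $L$.
Suppose that \eqref{eq:key} fails for a sequence of admissible triples with $L\to\infty$.
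We may assume that $J$ and $I$ are fixed and that $\sigma$ converges.
Each term has $p=p(\sigma)>0$, since both sides of \eqref{eq:key} vanish when $p=0$.

Let $E$ be the event that all deviators are active and at most one incumbent is passive.
Let $B$ be the event that some player is active and $E$ does not occur, so that $p=\Pr(E)+\Pr(B)$.
On $B$, some deviator gets $-L$.
Let $\Gamma$ bound the absolute values of the payoffs other than $-L$; it does not depend on $L$.
The coefficients of the payoffs in $\Omega$ lie in $[1,2]$, so
\[
-p/L<\Omega\leq 2n\Gamma p-L\Pr(B).
\]
Hence $\Pr(B)/p\to0$, and therefore $\Pr(B)/\Pr(E)\to0$.

Let $t_i=\sigma_i(a_0)$.
Changing one deviator's action to $a_0$ takes outcomes in $E$ to outcomes in $B$, because at most two of the $n\geq4$ players are then passive.
Thus $t_i\Pr(E)\leq\Pr(B)$, and $t_i\to0$ for every $i\in J$.
If there are at least two incumbents, each passive with probability $t$, then $t^2(1-t_i)\leq\Pr(B)$ for $i\in J$, so $t\to0$ as well.
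The limiting triple is therefore simple and admissible.

Replacing each payoff $-L$ by $0$ gives an upper bound for $\Omega$ that is continuous in $\sigma$, does not depend on $L$, and equals $\Omega$ on simple triples.
Since $\Omega>-1/L$ along the sequence, the limiting triple has $\Omega\geq0$.
This contradicts Step~1, so we can fix $L$ such that \eqref{eq:key} holds.

\smallskip\noindent
\textbf{Step 3}: stability of order $n-1$.
Let $\pi'$ be a symmetric game whose payoffs are within $\delta<1/(4nL)$ of those of $G(\Lambda,L)$, and let $v'=\pi'_1(a_0,\dots,a_0)$.
Replacing $\pi_i$ by $\pi'_i-v'$ leaves the entry at the all-passive outcome equal to zero, and changes the other entries by at most $2\delta$.
So it changes $\Omega$ by at most $4n\delta\,p(\sigma)$.
The resulting quantity $\Omega'$ is thus negative on every admissible triple with $p(\sigma)>0$.

Take an invasion of order $m=n-1$.
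Up to order, exactly one match consists of one incumbent and $m$ mutants of different types.
Choose a mutant type that minimizes $\re z_i$ in this match.
Give it weight $1+1/\Lambda$, and give the other types weight $1$.
In any match containing mutants, let $J$ be the set of mutants and $I$ the set of players of the chosen type.
The resulting triple is admissible.
For the distinguished match this holds by our choice, and any other match with $|J|=m$ has a repeated type, hence a repeated strategy.
So the weighted surplus $\Omega'$ of each match is negative unless all players are surely passive, in which case everyone earns $v'$.
Lemma~\ref{lem:weights} proves~(i).

\smallskip\noindent
\textbf{Step 4}: no configuration is stable of order $n$.
Let $m$ players use the distinct strategies $z^\circ_1,\dots,z^\circ_m$ in $G(\Lambda,L)$.
If the last player is passive, they get $\Phi(z^\circ)>0$ in total.
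If he plays an active $\zeta$, then $Z(\zeta\mid z^\circ)=-n\eta$, because $V(z^\circ)=0$.
In that case they get $n\eta-m\eta=\eta>0$ in total.
For small enough $\delta$, their total payoff in $\pi'$ therefore exceeds $mv'$, whatever the last player does.

Suppose that some configuration is stable of order $n$ in $\pi'$.
By \ref{F1} and \ref{F2} it is uniform, and its value $v$ is the payoff of a symmetric profile.
Since $\Omega'\leq0$ when $J=N$ and $I=\varnothing$, we have $v\leq v'$.
Let the last player be of any of its incumbent types and play a best reply to $z^\circ$.
This is a harmful deviation whose deviators use $n-1$ distinct strategies, contrary to Lemma~\ref{lem:harm}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rho}]
We have $\rho(n,k)\leq n+1$ by \ref{F3}.
Suppose that $k<n$.
A harmful deviation with $J\neq N$ has at most $n-1$ deviators, and one with $J=N$ can be taken to be pure.
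In either case the deviators use at most $n-1$ distinct strategies.
So Lemma~\ref{lem:harm} and \ref{F1} give $\rho(n,k)\leq n$.

Next, $\rho(n,k)$ is nondecreasing in $k$.
To see this, duplicate an action both in the game and in the incumbent's utility function.
Every invasion in the original game gives one in the larger game.
Conversely, an invasion in the larger game gives one in the original game, by merging the two copies of the action and replacing the mutants by distinct new indifferent types.
Both operations preserve the order and all fitnesses, so the two configurations are stable of the same orders.

Theorem~\ref{thm:four} now gives $\rho(n,k)\geq n$ for $k\geq4$ and $n\geq4$, and Example~\ref{ex:n} gives $\rho(n,k)\geq n+1$ for $k\geq n\geq3$.
\end{proof}


\begin{thebibliography}{99}

\bibitem[Alfsen(1971)]{Alf}
E.~M. Alfsen.
\emph{Compact Convex Sets and Boundary Integrals}.
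Springer, 1971.

\bibitem[Dekel et~al.(2007)]{DEY}
E.~Dekel, J.~C. Ely, and O.~Yilankaya.
Evolution of preferences.
\emph{Review of Economic Studies}, 74:685--704, 2007.

\bibitem[Diakonikolas et~al.(2015)]{DKS}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
The Fourier transform of Poisson multinomial distributions and its algorithmic applications.
arXiv:1511.03592, 2015.

\bibitem[G\"orlach et~al.(2016)]{GRW}
P.~G\"orlach, C.~Riener, and T.~Weisser.
Deciding positivity of multisymmetric polynomials.
\emph{Journal of Symbolic Computation}, 74:603--616, 2016.

\bibitem[G\"uth and Yaari(1992)]{GY}
W.~G\"uth and M.~E. Yaari.
Explaining reciprocal behavior in simple strategic games: An evolutionary approach.
In U.~Witt, editor, \emph{Explaining Process and Change}, pages 23--34. University of Michigan Press, 1992.

\bibitem[Heller and Mohlin(2019)]{HM}
Y.~Heller and E.~Mohlin.
Coevolution of deception and preferences: Darwin and Nash meet Machiavelli.
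\emph{Games and Economic Behavior}, 113:223--247, 2019.

\bibitem[Herold and Kuzmics(2009)]{HK}
F.~Herold and C.~Kuzmics.
Evolutionary stability of discrimination under observability.
\emph{Games and Economic Behavior}, 67:542--551, 2009.

\bibitem[Hoeffding(1956)]{Hoe}
W.~Hoeffding.
On the distribution of the number of successes in independent trials.
\emph{Annals of Mathematical Statistics}, 27:713--721, 1956.

\bibitem[Riener and Schabert(2022)]{RS}
C.~Riener and R.~Schabert.
Linear slices of hyperbolic polynomials and positivity of symmetric polynomial functions.
arXiv:2203.08727, 2022.

\bibitem[Robson(1990)]{Rob}
A.~J. Robson.
Efficiency in evolutionary games: Darwin, Nash and the secret handshake.
\emph{Journal of Theoretical Biology}, 144:379--396, 1990.

\bibitem[Tu and Juang(2018)]{TJ}
Y.-S. Tu and W.-T. Juang.
Evolutionarily stable preferences against multiple mutations in multi-player games.
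arXiv:1810.12660, 2018 (revised version).

\end{thebibliography}

\end{document}
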